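\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title[Local Incentives in Bike-Sharing Systems]{Designing Local Incentives for Homogeneous Bike-Sharing Systems: Exponential Gain on the Grid, Stretched-Exponential Gain on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the mean-field model of bike sharing, returning bikes to the emptier of two random stations makes the proportion of empty or full stations exponentially small in the station capacity $K$. We study what remains of this gain when the two stations must be neighbors. We consider the steady state under homogeneous demand, as the number of stations tends to infinity and for large $K$. A fixed fraction $r\in(0,1)$ of the riders cooperate, the fleet fills between one and three quarters of the docks, and a rider who meets a full station draws a new random destination.

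On the square grid, we construct a rule that reads only the two loads and brings the proportion down to $e^{-\Theta(rK)}$. Reading all the loads cannot improve the order of this exponent. On a line, the emptier-station rule leaves a proportion of at least $K^{-5}$. However, a rule that rounds the two loads and breaks ties by parity achieves $\exp(-cK^{2/5})$, on the line and on all graphs of bounded degree that have a Hamiltonian path. No policy on the line does better than $\exp(-CK^{2/3})$. The parity rule also has a guarantee for arbitrary demand on a line, when refused requests disappear: it refuses no more requests than a clairvoyant operator whose stations are smaller by a logarithmic factor.
\end{abstract}

\maketitle

\section{Introduction}

A station of a bike-sharing system fails its users when it is empty or full. Fricker and Gast \cite{FG} call such a station \emph{problematic}. They show that, even with homogeneous demand and the best fleet size, a proportion $2/(K+1)$ of the stations is problematic, where $K$ is the capacity. Their remedy is an incentive based on the power of two choices \cite{Mitz}: each rider names two stations and is sent to the less loaded one. The proportion at the mean-field fixed point then drops below $4\sqrt K\,2^{-K/2}$.

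In that analysis, the two stations are drawn independently from the whole city. A real rider will only consider a station next to her destination. Fricker and Gast therefore simulate choices between neighbors on a line and on a square grid. They observe trends similar to the mean-field ones, and regard a proof as out of reach. The difficulty is that a choice between neighbors moves a bike by one step only. Random demand creates imbalances on regions of every size, and the incentive acts on a region only through its boundary.

Queues with choices between neighbors have been studied by pair approximation \cite{Gast}, by expansions at low load \cite{DFM}, and on graphs whose degrees tend to infinity, where the mean-field limit is recovered \cite{BMW}. More is known about graphical balls-into-bins models, which have no departures and no capacities. There, the greedy rule keeps the loads within a logarithmic gap on expanders \cite{PTW}. Bansal and Feldheim \cite{BF} obtain polylogarithmic gaps on cycles and grids by reading the loads of arbitrarily large regions, and Okechukwu \cite{Ok2} sharpens their bounds. He also proves that every monotone rule based on the difference of the two loads has a gap of order at least $\sqrt N$ on the cycle of length $N$ \cite{Ok1}. These results suggest that, in low dimension, good balance requires global information.

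\smallskip
\textbf{Contributions} -- We show that in a bike-sharing system the two loads are enough, provided that the rule uses more than their difference. Our rules keep no memory and need no other communication. The steady-state results concern the model of Section~\ref{sec:model}, with a fraction $r\in(0,1)$ of cooperating riders and a fleet in the range \eqref{eq:fleet}. The number of stations tends to infinity first, and $K$ is large.

Our first result is that the exponential gain can be had on the grid. The \emph{shear rule} adds to the comparison of the loads an eastward or westward bias that depends on the row. Its proportion of problematic stations is $e^{-\Theta(rK)}$, and the order of this exponent is optimal even among centralized policies. The rule uses the fact that layered flows spread mass faster than diffusion does \cite{MdM,CP}. We quantify this with the resolvent method that Wei \cite{Wei} developed for shear flows.

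Our second result concerns the line. There, the least-loaded rule gives only a polynomial gain, and no policy gives an exponential one. Nevertheless, the \emph{level rule}, which compares rounded loads and breaks ties by parity, achieves $\exp(-cK^{2/5})$. It does so on all graphs of bounded degree that have a Hamiltonian path. Our lower bound for all policies on the line is $\exp(-CK^{2/3})$; we do not close the gap between the two exponents.

The analysis of the level rule rests on a deterministic result. On a line, for every sequence of requests, it refuses no more requests than a clairvoyant operator whose stations are smaller by a logarithmic factor. This factor is optimal, up to a constant, among deterministic online policies. The idea of breaking ties by parity comes from the odd-even downhill protocol of \cite{DLNO,PR}. That protocol forwards packets toward a single sink with logarithmic buffers; the result closest to ours is that of Rosenbaum \cite{Ros}. Our setting has no sink, bikes are removed everywhere, and loads must be bounded on both sides. The proof uses a different invariant.

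Our model differs from the geometric simulations of \cite{FG} in three respects. Trips take time, some riders do not cooperate, and a rider who meets a full station draws a new random destination instead of searching nearby. All three features are taken from the mean-field models of \cite{FG}. We do not analyze the unmodified least-loaded rule on the grid.

\smallskip
\textbf{Organization of the Paper} -- Section~\ref{sec:model} defines the model and reduces it to an open system. Section~\ref{sec:grid} treats the grid. Section~\ref{sec:line} studies the level rule, first under arbitrary demand and then in steady state. Section~\ref{sec:lower} proves the lower bounds on the line, and Section~\ref{sec:conclusion} lists open questions.

\section{System Model and Reduction to an Open System}
\label{sec:model}

\subsection{Main Notation List}~

\begin{tabular}{@{}p{1.2cm}l@{}}
$N$, $K$ & Number of stations and capacity of a station.\\
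$s$ & Number of bikes per station.\\
$1/\mu$ & Mean trip time (users arrive at rate $1$ at each station).\\
$r$, $d$ & Cooperation parameter and bound on the degrees.\\
$h_x$ & Load of station $x$, \emph{i.e.}, its number of bikes.\\
$Y_k$ & Proportion of stations with load $k$.\\
$a$ & Current rate of return attempts per station.\\
$p$, $\eps$ & Mean proportion of problematic stations, mean refusal rate.
\end{tabular}

\smallskip
The letters $c,C$ denote positive constants that may change from line to line. The notation $o(1)$ refers to $N\to\infty$ with all other parameters fixed. We use Freedman's inequality: a martingale that starts at $0$, with jumps of size at most $1$ and predictable quadratic variation at most $V$, leaves $(-b,b)$ with probability at most $2\exp(-b^2/(2V+2b))$.

\subsection{Bike-Sharing Model with Choices between Neighbors}

The $N$ stations are the vertices of a graph with degrees at most $d$, where $d\ge2$. We take $d=2$ for the line and $d=4$ for the square grid. There are $\lfloor sN\rfloor$ bikes. Each station receives \emph{pick-up} requests at the times of a Poisson process of rate $1$. A pick-up at an empty station is refused and lost.

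A trip lasts an exponential time of mean $1/\mu\in(0,\infty)$ and ends with a \emph{return} request. The rider draws a uniform station $x$. For each neighbor $y$ of $x$, with probability $r/d$, she offers the pair $\{x,y\}$ and the system designates one of the two. With the remaining probability, $x$ is designated. She docks at the designated station unless it is full. In that case the return is refused and she starts a new trip. Throughout, $0<r<1$ and
\begin{equation}\label{eq:fleet}
K/4\le s-1/\mu\le 3K/4 .
\end{equation}
This range is centered at the fleet size $K/2+1/\mu$ recommended in \cite{FG}.

A \emph{policy} gives the probability of designating $y$ in the pair $\{x,y\}$ as a function of all the current loads. A \emph{local rule} is a policy for which this probability is a function $\pi_{xy}(h_x,h_y)$, nondecreasing in $h_x$ and nonincreasing in $h_y$. To couple several systems, we fix an orientation $(x,y)$ of each edge and attach a uniform variable $U\in(0,1)$ to each request. The rule designates $y$ if and only if $U\le\pi_{xy}$. The next lemma is the classical contraction property of monotone conservative maps \cite{CT}.

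\begin{lemma}\label{lem:contract}
If two load vectors $h,g$ serve the same request with the same local rule, ignoring capacities, then $\sum_x(h_x-g_x)^+$ does not increase.
\end{lemma}

\begin{proof}
Only the case where $h$ designates $x$ and $g$ designates $y\ne x$ needs an argument. By monotonicity, $g_x>h_x$ or $g_y<h_y$. In the first case the term at $x$ stays $0$ and the term at $y$ does not increase. In the second case the term at $y$ decreases by $1$, which compensates for any increase at $x$.
\end{proof}

\subsection{Performance Metric}

Since $r<1$, the loads form an irreducible finite Markov chain under any policy. In steady state, let $p=\E[Y_0+Y_K]$. We write $\overline p$ and $\underline p$ for the upper and lower limits of $p$ as $N\to\infty$.

Let $R$ be the number of riders and $a=\mu R/N$. Each station is designated at a rate between $(1-r)a$ and $(1+r)a$. Hence the current rate $\beta$ of refused returns per station satisfies
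\begin{equation}\label{eq:beta}
(1-r)aY_K\le\beta\le 2aY_K .
\end{equation}
The mean rate of refusals per station is $\eps=\E[Y_0+\beta]$.

\begin{lemma}\label{lem:pool}
Under any policy,
\[
\E|a-1|\le\eps+o(1),\qquad p\le\frac{2\eps}{1-r}+o(1),\qquad \eps\le2(1+\mu K)\,p .
\]
\end{lemma}

\begin{proof}
The number $R$ increases at rate $N(1-Y_0)$ and decreases at rate $N(a-\beta)$. Let $\psi(R)=((R-N/\mu)^2+N)^{1/2}$, so that $|\psi'|\le1$ and $|\psi''|\le N^{-1/2}$. The mean drift of $\psi(R)$ is zero, which gives
\[
\E[\psi'(R)(a-1)]=\E[\psi'(R)(\beta-Y_0)]+o(1)\le\eps+o(1).
\]
As $\psi'(R)(a-1)\ge|a-1|-\mu N^{-1/2}$, the first inequality follows. The second follows from $Y_K\le aY_K+|a-1|$ and \eqref{eq:beta}. The third follows from \eqref{eq:beta} and $a\le\mu s\le1+\mu K$.
\end{proof}

\subsection{Reduction to an Open System}

Fix a local rule and an integer interval $I\subset[0,K]$. In the \emph{open system on $I$}, pick-ups and returns form independent Poisson streams, with the rates described above and $a=1$. The loads stay in $I$: a request that would take a load out of $I$ is refused and disappears. Let $\eta(I)$ be the stationary rate of refusals per station.

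The following comparison replaces the mean-field limit. It holds on every graph.

\begin{proposition}\label{prop:open}
For any local rule and any integer intervals $I_-\subset[0,K/8]$ and $I_+\subset[7K/8,K]$,
\[
\overline p\le\frac{32}{1-r}\,\limsup_{N\to\infty}\big(\eta(I_-)+\eta(I_+)\big).
\]
\end{proposition}

\begin{proof}
We run the stationary closed system $h$ together with two systems $g^-,g^+$, whose loads are confined to $I_-,I_+$. All three receive the return requests of $h$. At each station, all three receive a pick-up at rate $\min(a,1)$. In addition, $h$ alone receives one at rate $(1-a)^+$, and $g^-,g^+$ alone receive one at rate $(a-1)^+$. In the clock $\int a\,dt$, the process $g^\pm$ is the open system on $I_\pm$. Together, $g^-$ and $g^+$ thus refuse requests at the long-run rate $N\eta\,\E a$, where $\eta=\eta(I_-)+\eta(I_+)$.

Consider the bounded quantity
\[
\Psi=\sum_x(h_x-g^-_x)^++\sum_x(g^+_x-h_x)^+ .
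\]
We process a request by applying it without constraints, then canceling it in $g^\pm$ if needed, and finally canceling it in $h$ if needed. A cancellation in $g^\pm$ adds at most $1$ to $\Psi$. A cancellation in $h$ moves a load from $K+1$ to $K$ or from $-1$ to $0$. It subtracts $1$ from $\Psi$, because $0\le g_x^\pm\le K$. By Lemma~\ref{lem:contract}, applying a common request does not increase $\Psi$.

It remains to examine the pick-ups that are not common. If $a>1$, such a pick-up at $x$ adds at most $\mathbf 1\{h_x\ge 7K/8\}$ to $\Psi$. The mean load is then $\lfloor sN\rfloor/N-a/\mu\le3K/4$, so at most $6/7$ of the stations satisfy $h_x\ge7K/8$. If $a<1$, it adds at most $\mathbf 1\{h_x\le K/8\}$. The mean load is then at least $K/4-1/N$, so at most $6/7+o(1)$ of the stations satisfy $h_x\le K/8$.

Since $\Psi$ is bounded, taking long-run averages gives, for large $N$,
\[
\eps\le\tfrac78\,\E|a-1|+\eta\,\E a .
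\]
By Lemma~\ref{lem:pool}, $\eps/8\le\eta(1+\eps)+o(1)$. If $\eta\le1/16$, then $\eps\le16\eta+o(1)$, and so $p\le32\eta/(1-r)+o(1)$. If $\eta>1/16$, this last bound is trivial.
\end{proof}

\section{The Grid and the Shear Rule}
\label{sec:grid}

\subsection{The Shear Rule and Its Steady-State Analysis}

The stations are the points of $\{0,\dots,n-1\}^2$, with $N=n^2$. Give row $j\in\Z$ the bias
\[
v_j=\frac14\sum_{k\ge0}2^{-k/2}(-1)^{\lfloor j/2^k\rfloor}\in(-1,1).
\]
For a station $x$ in row $j$, set $q_{xy}=1+v_j$ if $y$ is its eastern neighbor, $q_{xy}=1-v_j$ if $y$ is its western neighbor, and $q_{xy}=1$ if $y$ is a vertical neighbor. Write $\bar h_x=h_x-K/2$. The \emph{shear rule} is
\begin{equation}\label{eq:shear}
\pi_{xy}=\frac12+\frac{q_{xy}\bar h_x-q_{yx}\bar h_y}{2K}.
\end{equation}
Since $q_{xy}+q_{yx}=2$, this is a probability, and it defines a local rule.

Under this rule, a surplus bike spreads on average like a random walk with jump rates proportional to $q$. Let $Q$ be the generator on $\Z^2$ with rates $q$, and $P_t=e^{tQ}$. The matrices $P_t$ are doubly stochastic, because $\sum_yq_{yx}=\sum_yq_{xy}=4$. The following integral controls the variance of a load. For the unbiased walk it is infinite.

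\begin{lemma}\label{lem:green}
We have $\displaystyle\mathcal G:=\sup_{x\in\Z^2}\int_0^\infty\sum_yP_t(y,x)^2\,dt<\infty$.
\end{lemma}

\begin{proof}
Take the Fourier transform along the rows. At frequency $\theta$, the generator acts on $\ell^2(\Z)$ as $-(2-2\cos\theta)-H$, where
\[
H=-\Delta-\ii\alpha v,\qquad\alpha=2\sin\theta ,
\]
and $\Delta$ is the discrete Laplacian. We claim that
\begin{equation}\label{eq:resolvent}
\|(H-\ii\omega)f\|\ge c|\alpha|^{4/3}\|f\|\qquad\text{for all }\omega\in\mathbb R,\ f\in\ell^2(\Z).
\end{equation}

Assume $\alpha\neq0$ and put $F=(H-\ii\omega)f=-\Delta f-\ii(\omega+\alpha v)f$. Let $\ell\in\{1,2,4,\dots\}$ be minimal with $|\alpha|\ell^{3/2}\ge2$. Then $|\alpha|\ell^{3/2}\le6$. Partition $\Z$ into dyadic blocks of length $2\ell$, and let $B$ be one of them. Let $\tilde v$ be the sum of the terms of $v$ with $2^k<\ell$. On each half of $B$, the function $\omega+\alpha(v-\tilde v)$ is constant. The two constants differ by $|\alpha|\ell^{-1/2}/2\ge\ell^{-2}$. So on one half, say $J$, the constant $b$ satisfies $|b|\ge\ell^{-2}/2$.

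Let $\phi_j=\operatorname{dist}(j,\Z\setminus J)/\ell$. Then $0\le\phi\le1$, $|\nabla\phi|\le1/\ell$ and $\sum\phi\ge\ell/4$. Under the reflection of $J$, the function $\phi$ is even and $\tilde v$ is odd. Hence $\sum\phi\tilde v=0$. The partial sums of $\tilde v$ from the left end of $J$ are bounded by $\frac14\sum_{2^k<\ell}2^{k/2}\le\sqrt\ell$. By summation by parts, those of $\phi\tilde v$ are bounded by $3\sqrt\ell$.

Let $D$ be the sum of $|\nabla f|$ over the edges that meet $B$. Summing by parts again,
\[
\Big|\sum\phi\,\Delta f\Big|\le D/\ell,\qquad\Big|\alpha\sum\phi\tilde vf\Big|\le3|\alpha|\sqrt\ell\,D\le18D/\ell .
\]
Multiplying the definition of $F$ by $\phi$ and summing, we get $|b|\,|\sum\phi f|\le\sum_B|F|+19D/\ell$. On $B$, the function $f$ is within $D$ of its average $\sum\phi f/\sum\phi$. Therefore
\[
\max_B|f|\le8\ell\sum_B|F|+CD .
\]
Square, apply the Cauchy--Schwarz inequality and sum over the blocks:
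\[
\|f\|^2\le C\ell^4\|F\|^2+C\ell^2\|\nabla f\|^2 .
\]
As $\|\nabla f\|^2=\operatorname{Re}\langle F,f\rangle\le\|F\|\|f\|$, we obtain $\|f\|\le C\ell^2\|F\|$. This is \eqref{eq:resolvent}.

We now use Wei's theorem \cite{Wei}. If a bounded operator $H$ on a Hilbert space satisfies $\operatorname{Re}\langle Hf,f\rangle\ge0$ and $\|(H-\ii\omega)f\|\ge\gamma\|f\|$ for all $f$ and all real $\omega$, then $\|e^{-tH}\|\le e^{\pi/2-\gamma t}$. Moreover, the Feynman--Kac formula gives $|e^{-tH}\delta_j|\le e^{t\Delta}\delta_j$ pointwise, so $\|e^{-tH}\delta_j\|^2\le Ct^{-1/2}$. We use each of the two bounds for a time $t/2$. By Plancherel's identity,
\[
\sum_yP_t(y,x)^2\le Ct^{-1/2}\int_{-\pi}^\pi e^{-ct|\sin\theta|^{4/3}}d\theta\le Ct^{-5/4}.
\]
The left side is also at most $1$, which proves the lemma.
\end{proof}

\begin{theorem}\label{th:grid}
Assume \eqref{eq:fleet}, $0<r<1$ and $K\ge40$.
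\begin{itemize}
\item[(i)] On the square grid, the shear rule satisfies
\[
\overline p\le\frac{512}{1-r}\,e^{-crK},
\]
where $c>0$ is an absolute constant.
\item[(ii)] On any sequence of graphs, every policy satisfies
\[
\underline p\ge\frac{e^{-rK}}{2(1+\mu K)(K+1)^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $I$ be the set of integers of $[0,K/8]$ or of $[7K/8,K]$. Its midpoint $m$ is at distance at least $K/20$ from its ends. Let $g$ be the stationary open system on $I$, and $Q_n$ the generator with rates $q$ on the finite grid. Each edge is offered at rate $r/2$. By \eqref{eq:shear}, station $x$ is designated at rate $1+\kappa(\bar gQ_n)_x$, where $\kappa=r/(4K)$. Hence
\[
dg=\kappa\,\bar gQ_n\,dt+(b^--b^+)\,dt+dM .
\]
Here $b^-_x$ and $b^+_x$ are the current rates of refused pick-ups and refused returns at $x$, and $b^-_x+b^+_x\le2$. The martingales $M_x$ have jumps $\pm1$, never jump together, and satisfy $d\langle M_x\rangle\le3\,dt$.

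Define $z$ by $dz=\kappa\,\bar zQ_n\,dt+dM$ and $z(0)\equiv m$, where $\bar z=z-K/2$. The difference $u=g-z$ has no jumps and solves
\[
\dot u=\kappa\,uQ_n+b^--b^+ .
\]
Since $Q_n$ is a Markov generator, $\sum_x\operatorname{sgn}(u_x)(uQ_n)_x\le0$. If $|z_x-m|<K/20$, then $u_x<0$ when $g_x=\min I$, and $u_x>0$ when $g_x=\max I$. In that case $\operatorname{sgn}(u_x)(b_x^--b_x^+)=-(b_x^-+b_x^+)$. Thus, for almost every $t$,
\[
\frac{d}{dt}\|u\|_1\le-\sum_x(b_x^-+b_x^+)+4\sum_x\mathbf 1\{|z_x-m|\ge K/20\}.
\]
Integrating up to a time $T$ and taking expectations,
\begin{equation}\label{eq:eta}
\eta(I)\le\frac KT+\frac4{NT}\sum_x\int_0^T\Prob\big(|z_x(t)-m|\ge K/20\big)\,dt .
\end{equation}

With $P^n_t=e^{tQ_n}$, we have
\[
\bar z_x(t)=\Big(m-\frac K2\Big)\sum_yP^n_{\kappa t}(y,x)+\sum_y\int_0^tP^n_{\kappa(t-t')}(y,x)\,dM_y(t').
\]
Fix $T$ and let $n\to\infty$. All but a fraction $o(1)$ of the stations $x$ are at distance at least $\sqrt n$ from the boundary. For these, $Q_n^k\delta_x=Q^k\delta_x$ when $k<\sqrt n$. Both operators are bounded on $\ell^1$, uniformly in $n$. Comparing the exponential series gives $\|P^n_t(\cdot,x)-P_t(\cdot,x)\|_1=o(1)$, uniformly in such $x$ and in $t\le\kappa T$.

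The first term of $\bar z_x(t)$ is therefore $m-K/2+o(1)$. The second is the final value of a martingale with jumps of size at most $1$. By Lemma~\ref{lem:green}, its predictable quadratic variation is at most $3\mathcal G/\kappa+o(1)=12\mathcal GK/r+o(1)$. For large $n$, Freedman's inequality bounds the probability in \eqref{eq:eta} by $2e^{-crK}$. Letting $n\to\infty$ and then $T\to\infty$, we get $\limsup_N\eta(I)\le8e^{-crK}$. Proposition~\ref{prop:open} gives (i).

(ii) In steady state, loads go from $k+1$ to $k$ as often as from $k$ to $k+1$. So, for $k<K$,
\[
\E Y_{k+1}\le(1+r)\E[aY_k]\le(1+r)\big(\E Y_k+\E|a-1|\big).
\]
By induction and Lemma~\ref{lem:pool}, $\E Y_k\le(k+1)(1+r)^k\eps+o(1)$. Summing over $k$ gives $1\le(K+1)^2e^{rK}\eps+o(1)$. The last inequality of Lemma~\ref{lem:pool} concludes.
\end{proof}

\subsection{Impact on the Performance}

Fix $r$ and $\mu$. To reach a small target proportion $\delta$ on a large grid, a capacity of order $r^{-1}\log(1/\delta)$ is necessary and sufficient. Knowing all the loads can save only a constant factor. The linear dependence of the exponent on $r$ agrees with the numerical observation of \cite{FG} for the mean-field model.

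Apart from monotonicity, the proof uses \eqref{eq:shear} only when the two loads differ by at most $K/8$. The theorem thus remains true if the less loaded station is designated whenever the difference exceeds $K/8$. The incentive of \cite{FG} needs to be changed only for comparable loads.

\section{The Line and the Level Rule}
\label{sec:line}

Consider stations $1,\dots,n$ on a line, with positive integer \emph{widths} $w_i$. The \emph{level} of station $i$ is $\lfloor h_i/w_i\rfloor$. Given the pair $\{i,i+1\}$, the \emph{level rule} designates the station with the lower level. If the levels are equal, it designates $i+1$ when they are even and $i$ when they are odd. This is a local rule. Set
\[
W=\sum_{i=1}^n w_i,\qquad L=\big\lceil\log_2(W/\min_iw_i)\big\rceil+3 .
\]
For equal widths, $L=\lceil\log_2n\rceil+3$.

\subsection{The Level Rule under Arbitrary Demand}

In this subsection, the demand is any finite sequence of pick-ups, returns to one station and returns to a pair of neighbors. Refused requests disappear. A \emph{clairvoyant operator} knows the sequence. It chooses its initial loads, the requests that it refuses, and the station designated in each pair.

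\begin{lemma}\label{lem:level}
Suppose that a clairvoyant operator can serve a whole sequence while keeping the load of each station $i$ in $[0,w_i-1]$. Let $m\in\Z$. Serve the same sequence with the level rule, without capacity constraints, from the loads $mw_i$. Then $|h_i-mw_i|\le Lw_i$ for all $i$ and at all times.
\end{lemma}

\begin{proof}
Let $h^*$ be the loads of the operator and $u=h-h^*$. Initially, $(m-1)w_i\le u_i\le mw_i$. The vector $u$ changes only when the rule and the operator designate different stations. One unit of $u$ is then \emph{transferred} from the operator's choice to the rule's choice.

If $u_i\ge kw_i$, the level of $i$ is at least $k$. If $u_i\le kw_i$, it is at most $k$, because $h_i^*<w_i$. The definition of the rule now gives two constraints.
\begin{itemize}
\item[(E)] For even $k$, there is no transfer from $i+1$ to $i$ when $u_i\ge kw_i$ and $u_{i+1}\le kw_{i+1}$.
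\item[(O)] For odd $k$, there is no transfer from $i$ to $i+1$ when $u_i\le kw_i$ and $u_{i+1}\ge kw_{i+1}$.
\end{itemize}
We use nothing else about the dynamics. For $0\le x\le y\le n$, let
\[
X_k(x,y)=\sum_{x<i\le y}(u_i-kw_i),
\]
and let $\Gamma_k\ge0$ be the maximum of $X_k(x,y)$ over all $x,y$ and all times. We claim that
\begin{equation}\label{eq:halving}
2\Gamma_k\le\Gamma_{k-1}\qquad\text{for all }k>m .
\end{equation}

Reversing the line exchanges the roles of the two parities, so it is enough to treat even $k$. Define
\[
\Phi(x,x',y)=X_{k-1}(x,y)+X_{k+1}(x',y),\qquad x,x'\le y .
\]
Initially, $\max\Phi=0$. Suppose that some transfer is the first to make $\Phi(x,x',y)>\Gamma_{k-1}$ for some triple. Each of the two terms is at most $\Gamma_{k-1}$, so $x<y$ and $x'<y$. The transfer has increased $\Phi(x,x',y)$, which can happen in two ways. In both, we look at the state just before the transfer.

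\emph{A transfer from $y+1$ to $y$} increases $\Phi(x,x',y)$ by $2$. By (E), either $u_y\le kw_y-1$ or $u_{y+1}\ge kw_{y+1}+1$. Replacing $y$ by $y-1$ in the first case, or by $y+1$ in the second, increases $\Phi$ by at least $2$.

\emph{A transfer from $i$ to $i+1$, with $i\in\{x,x'\}$}, adds $1$ to each term whose left index is $i$. Let $X_j(i,y)$ be such a term; $j=k\pm1$ is odd. By (O), either $u_i\ge jw_i+1$ or $u_{i+1}\le jw_{i+1}-1$. Replacing its left index by $i-1$ in the first case, or by $i+1$ in the second, increases this term by at least $1$.

In both situations, some triple already had a value above $\Gamma_{k-1}$ before the transfer. This is a contradiction, so $\Phi\le\Gamma_{k-1}$ at all times. Since $\Phi(x,x,y)=2X_k(x,y)$, we obtain \eqref{eq:halving}.

Now $\Gamma_m\le\Gamma_{m+1}+W\le\Gamma_m/2+W$, so $\Gamma_m\le2W$. By \eqref{eq:halving},
\[
\Gamma_{m+L-2}\le2^{3-L}W\le\min_iw_i .
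\]
Hence $u_i\le(m+L-1)w_i$. After reversing the line, $-u$ also satisfies (E) and (O). The same bound, with $1-m$ in place of $m$, gives $u_i\ge(m-L)w_i$. As $0\le h^*_i<w_i$, the lemma follows.
\end{proof}

The next lemma accounts for the requests that the operator refuses.

\begin{lemma}\label{lem:delete}
On any graph, run a local rule with the load of each station $x$ confined to an integer interval $I_x$. Suppose that, once $F$ requests are deleted from a sequence, the rule started from $g(0)$ refuses nothing. Then, started from $h(0)$, it refuses at most $F+\|h(0)-g(0)\|_1$ requests of the full sequence.
\end{lemma}

\begin{proof}
Let $h$ and $g$ be the two runs. Consider the sum of $\|h-g\|_1$ and the number of requests refused by $h$. A deleted request adds at most $1$ to this sum. Applying any other request without constraints does not increase $\|h-g\|_1$, by Lemma~\ref{lem:contract}. If $h$ must then cancel it at $x$, the load $h_x$ moves back into $I_x$, which contains $g_x$. The distance drops by $1$, which pays for the refusal.
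\end{proof}

\begin{theorem}\label{th:worst}
Consider a line of $n\ge2$ stations on which refused requests disappear.
\begin{itemize}
\item[(i)] Give station $i$ the capacity $2Lw_i$ and start half full. On every sequence, the level rule refuses no more requests than any clairvoyant operator with capacities $w_i-1$.
\item[(ii)] Let $w\ge4$. Consider any deterministic online policy, possibly using the whole past, with capacities $K<\lfloor w/2-1\rfloor\lfloor\log_2n\rfloor$. It refuses arbitrarily many requests on sequences that a clairvoyant operator with capacities $w-1$ serves entirely.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), delete the requests refused by the operator. Apply Lemma~\ref{lem:level} with $m=L$, and then Lemma~\ref{lem:delete}.

For (ii), let $b=\lfloor w/2-1\rfloor$ and $k=\lfloor\log_2n\rfloor$. The operator starts empty. Let $J$ be an interval of $2^k$ stations, and return $b$ bikes to each of them. A return to $\{i,i+1\}$ followed by a pick-up at $i$ lets the operator either move a bike from $i$ to $i+1$ or do nothing. The other direction is symmetric. Issue such pairs of requests inside $J$: first those needed to pack all its bikes into the right half, $2b$ per station, and then those needed to pack them into the left half. The operator can carry out either plan and stay idle during the other, with loads at most $2b+1\le w-1$.

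Now replace $J$ by the half in which the online policy has more bikes, let the operator be the one that emptied this half, and repeat. If the policy refuses nothing, each round adds at least $b$ to its mean load in $J$. After $k$ rounds this load would exceed $K$. So the policy refuses a request. We then empty the operator's stations by pick-ups and start again.
\end{proof}

\subsection{Steady-State Analysis}

We return to the model of Section~\ref{sec:model}, on a graph with a Hamiltonian path. We number the stations along the path. On its edges we use the level rule with all widths equal to $w=\lceil K^{3/5}\rceil$. On the other edges we toss a fair coin.

It remains to find a good clairvoyant operator. We use the matching theorem of Leighton and Shor \cite{LS} in the following form. With probability at least $1-C/M$, two samples of $M\ge2$ independent uniform points of the unit square can be matched so that matched points are within distance $C(\log M)^{3/4}/\sqrt M$.

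\begin{theorem}\label{th:line}
Assume \eqref{eq:fleet} and $0<r<1$. There are $c>0$ and $K_0$, depending only on $r$ and $d$, such that for $K\ge K_0$ the above rule satisfies
\[
\overline p\le\exp(-cK^{2/5})
\]
on every sequence of graphs that have degrees at most $d$ and a Hamiltonian path.
\end{theorem}

\begin{proof}
Let $n=\lfloor\exp(c_0K^{2/5})\rfloor$, where $c_0$ is small, and $L=\lceil\log_2n\rceil+3$. For large $K$, we have $(2L+1)w\le K/8$. Thus each of $[0,K/8]$ and $[7K/8,K]$ contains an interval $I=[(m-L)w,(m+L)w]$ with $m\in\Z$. By Proposition~\ref{prop:open}, it suffices to show that $\limsup_N\eta(I)\le C/n$.

Let $\rho=2r/d<1$. In the open system, once the coins are tossed, each edge of the path is offered at rate $\rho$. Each station, except the two ends, receives direct returns at rate $1-\rho$. We represent a request by a point whose ordinate is its time and whose abscissa is uniform in
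\begin{itemize}
\item $(i-1,i)$ for a pick-up at $i$;
\item $(i-\rho/2,i+\rho/2)$ for a return to $\{i,i+1\}$;
\item $(i-1+\rho/2,i-\rho/2)$ for a direct return to $i$.
\end{itemize}
Away from the ends, pick-ups and returns become two independent planar Poisson processes of intensity $1$.

Cut the interior of the path into blocks of $n$ stations. Delete all requests that involve the $O(n)$ remaining stations. Cut time into periods of length $nw$. A block and a period form a rectangle of area $n^2w$. In each rectangle, delete randomly chosen points of the more numerous kind, so that $M$ points of each kind remain.

We check that, with probability $1-O(n^{-2})$, a rectangle has two properties.
\begin{itemize}
\item[(a)] Returns and pick-ups can be matched so that partners differ by less than $\rho/2$ in abscissa and by less than $w/10$ in time.
\item[(b)] No station receives $w/3$ or more pick-ups in a time interval of length $w/5$.
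\end{itemize}
For (a), we may assume that $n^2w/2\le M\le2n^2w$. Rescale the rectangle to a unit square and apply the matching theorem. Partners differ by at most $\delta$ in abscissa and $\delta w$ in time, where
\[
\delta=C(\log M)^{3/4}/\sqrt w\le Cc_0^{3/4}.
\]
We choose $c_0$ so that $\delta<\min(\rho/2,1/10)$. For (b), it is enough to examine $O(n)$ intervals of length $w/4$ at each station. The Poisson tail bound gives a failure probability $O(n^2e^{-cw})$, and $w$ is much larger than $\log n$.

If (a) or (b) fails, delete all the points of the rectangle. Otherwise, delete the returns to a pair that is not contained in the block, together with their partners. The mean number of deletions per rectangle is $O(n\sqrt w)$ for the surplus points, $O(nw)$ for the failures (by the Cauchy--Schwarz inequality), and $O(nw)$ at the sides. Requests are therefore deleted at rate $O(1/n)+o(1)$ per station.

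The operator sends each remaining return to the station of its partner. This is allowed, by (a) and the choice of the abscissas. At time $t$, a load differs from its value at the start of the period only through the pairs that straddle $t$. Their pick-ups are within $w/10$ of $t$, so there are fewer than $w/3$ of them. Starting from $\lfloor w/2\rfloor$, each load thus stays in $[0,w-1]$ and comes back to $\lfloor w/2\rfloor$ at the end of the period.

Apply Lemma~\ref{lem:level} in each block. Started from the loads $mw$, the level rule serves all the remaining requests without leaving $I$, over any number of periods. By Lemma~\ref{lem:delete}, $\eta(I)$ is at most the rate of deletions, as required.
\end{proof}

\subsection{Impact on the Performance}

By Theorem~\ref{th:line}, a capacity of order $\log^{5/2}(1/\delta)$ suffices for a target proportion $\delta$. The assumption on the graph is mild. Take any connected street network of bounded degree, and declare two stations to be neighbors when they are at most three steps apart. The resulting graph has bounded degree and a Hamiltonian path \cite{Kar}, so the theorem applies whatever the bottlenecks of the network.

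Theorem~\ref{th:worst} uses no homogeneity. On a line, it covers demand that depends on the station and on the time of day, and the rule needs no forecast of it.

Informally, the level rule carries consecutive layers of bikes in opposite directions, so that a large pile is sheared apart instead of diffusing away. That a nonlinear drift can flatten a randomly fed surface in this way was predicted for sandpile models by Hwa and Kardar \cite{HK}.

\section{Limits of Incentives on a Line}
\label{sec:lower}

We now show that a stretched exponential cannot be avoided on a line, and that the rule of \cite{FG} is far from achieving one. Part (ii) below is an analogue, with departures and capacities, of the lower bound of \cite{Ok1}. As there, the idea is that slow propagation forces large fluctuations.

For part (i), we use a theorem of Shor \cite{Shor}. Give independent fair signs to $M$ uniform points of the unit square. Match as many minus points as possible to distinct plus points that lie above them and to their right. For large $M$, the mean number of unmatched points is at least $c\sqrt M(\log M)^{3/4}$. Let $D(A)$ be the sum of the signs in a set $A$. By the defect form of Hall's theorem, the number of unmatched points is at most $3\max_A|D(A)|$. Here $A$ ranges over the \emph{upper sets}, those that are stable under moves up and to the right. Hence
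\begin{equation}\label{eq:shor}
\E\max_A|D(A)|\ge c\sqrt M(\log M)^{3/4}.
\end{equation}

\begin{theorem}\label{th:lower}
Consider the line. Fix $r\in(0,1)$ and $\mu$, assume \eqref{eq:fleet}, and let $K$ be large enough.
\begin{itemize}
\item[(i)] Every policy satisfies $\underline p\ge\exp(-CK^{2/3})$, where $C$ is an absolute constant.
\item[(ii)] Every local rule for which $\pi_{xy}$ depends only on $h_x-h_y$ satisfies $\underline p\ge K^{-5}$. This includes the least-loaded rule with fair tie-breaking.
\end{itemize}
\end{theorem}

\begin{proof}
Let $h$ be stationary. By thinning a common Poisson measure, couple its returns with a Poisson stream of returns that has $a=1$ and is independent of the pick-ups. By Lemma~\ref{lem:pool}, the two streams of returns differ at a mean rate of at most $\eps+o(1)$ per station.

(i) Represent the requests by points as in the proof of Theorem~\ref{th:line}. Let $\ell=\lceil\exp(C_0K^{2/3})\rceil$. By averaging, for large $N$ there are $\ell$ consecutive interior stations whose total mean refusal rate is at most $2\ell\eps$. Relabel them $1,\dots,\ell$. In the rectangle $[0,\ell]\times[0,K\ell]$, give the sign $+$ to the returns of the Poisson stream and the sign $-$ to the pick-ups. By \eqref{eq:shor},
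\[
\E\max_A|D(A)|\ge c\sqrt K\,\ell\,(\log\ell)^{3/4}\ge cC_0^{3/4}K\ell .
\]

For an upper set $A$, let $t_i=\inf\{t:(i,t)\in A\}$, or $t_i=K\ell$ if there is no such $t$. The sum $\sum_{i=1}^\ell(h_i(K\ell)-h_i(t_i))$ is at most $K\ell$ in absolute value. A request served at $i$ has its abscissa within $2$ of $i$. So this sum differs from $D(A)$ only through three kinds of points:
\begin{itemize}
\item refused requests;
\item returns that belong to only one of the two streams;
\item points within horizontal distance $2$ of the boundary of $A$ or of the vertical sides of the rectangle.
\end{itemize}
The boundary of $A$ is a monotone curve. The points of the third kind thus lie in $O(\ell)$ cells of a fixed grid of mesh $1\times K$. The largest number of points in any of the $O(\ell^2)$ cells has mean $O(K+\log\ell)$, which is $O(K)$ for large $K$. Therefore
\[
\E\max_A|D(A)|\le CK\ell+CK\ell^2\eps+o(1).
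\]
For $C_0$ large, the two bounds give $\liminf_N\eps\ge1/\ell$. Lemma~\ref{lem:pool} yields (i).

(ii) Extend the rule monotonically to all integer differences. Let $g$ be the process with loads in $\Z$ that starts from $h(0)$ and serves all the pick-ups and the whole Poisson stream. By Lemma~\ref{lem:contract}, $\|h-g\|_1$ increases only when $h$ refuses a request or when the streams differ. Hence $\E\|h(T)-g(T)\|_1\le NT(2\eps+o(1))$. Take $T=K^{9/2}$ and $\ell=\lceil\sqrt T\log T\rceil$. By averaging, there is a block $B$ of $\ell$ stations such that $S=\sum_{y\in B}g_y(T)$ satisfies
\begin{equation}\label{eq:S}
\E\big|S-\E[S\mid g(0)]\big|\le2\,\E|S-\ell K/2|\le\ell K+4\ell T\eps+o(1).
\end{equation}

We bound the left side from below. Start two copies $g,g'$ of the unconstrained process from arbitrary loads that differ by one extra bike of $g'$ at $x$. Under common requests, they always differ by exactly one bike, by Lemma~\ref{lem:contract}. So $\nu_t(y)=\E[g'_y(t)-g_y(t)]$ is a probability distribution. It does not depend on the coupling.

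Now couple the two copies station by station, making as many jumps common as possible. Suppose that $g'-g$ is the indicator of an interval $J$. As the rule sees only differences, it acts identically in both copies on every edge that does not leave $J$. On an edge that leaves $J$, it shifts some return rate $\gamma\in[0,1]$ from the inner station to the outer one in the copy $g'$. This end of $J$ thus moves inward at rate $\gamma$ and outward at rate $\gamma$. Hence $g'-g$ remains the indicator of an interval, whose ends are martingales, stopped when it becomes empty. By Freedman's inequality,
\[
\nu_t(y)\le2\exp\Big(-\frac{|x-y|^2}{4T+2|x-y|}\Big),\qquad t\le T,
\]
uniformly in the initial loads. For large $K$, it follows that $\nu_t(B)\ge1/2$ when $x$ is in the middle third of $B$. It also follows that $\nu_t(B)\le\phi_x$ for deterministic numbers $\phi_x\le1$ with $\sum_x\phi_x\le4\ell$.

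Consider the martingale $\E[S\mid g(t)]-\E[S\mid g(0)]$, $t\le T$. When the load of $x$ changes at time $t$, it jumps by a quantity of the form $\pm\nu_{T-t}(B)$. Each load changes at a rate between $1$ and $3$. The predictable quadratic variation at time $T$ is thus between $cT\ell$ and $CT\ell$. The final value has second moment at least $cT\ell$ and, by Freedman's inequality, fourth moment at most $C(T\ell)^2$. By H\"older's inequality, the left side of \eqref{eq:S} is at least $c\sqrt{T\ell}$. Consequently,
\[
K+4T\eps+o(1)\ge c\sqrt{T/\ell}\ge cK^{9/8}/\sqrt{\log K}.
\]
For large $K$, this gives $\liminf_N\eps\ge K/T=K^{-7/2}$. Lemma~\ref{lem:pool} yields (ii).
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Table~\ref{tab:summary} collects the steady-state results. Once the two stations are neighbors, both the geometry and the rule matter. On the grid, a rule that reads two loads attains the best possible order of the exponent. On the line, the least-loaded rule gives a polynomial gain, while rounding the loads and alternating the tie-break gives a stretched-exponential one.

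\begin{table}[htb]
\centering
\begin{tabular}{|l|l|c|}
\hline
Geometry & Policy & Problematic stations\\\hline
Grid & Shear rule & $\le e^{-crK}$\\
Any & Any & $\ge cK^{-3}e^{-rK}$\\\hline
Hamiltonian path, bounded degree & Level rule & $\le\exp(-cK^{2/5})$\\
Line & Any & $\ge\exp(-CK^{2/3})$\\
Line & Least loaded & $\ge K^{-5}$\\\hline
\end{tabular}
\caption{Bounds as $N\to\infty$, for fixed $r\in(0,1)$ and $\mu$, large $K$, and a fleet in the range \eqref{eq:fleet}.}
\label{tab:summary}
\end{table}

Several questions remain open. The best exponent for local rules on a line lies between $2/5$ and $2/3$. We do not know whether the unmodified least-loaded rule gives an exponential gain on the grid. Proposition~\ref{prop:open} uses the fact that a refused rider draws a new random destination, and a purely local search for a free dock would need another argument. Finally, our constants are not optimized, and the bounds are not informative for stations of twenty or thirty docks. Tuning the widths and the biases for such capacities is left for future work.

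\end{document}
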